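# Boosting with Sources that Disagree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study boosting with $p$ sources that may label the same input differently. Each source has its own labeling function, weakly learnable with edge $\gamma$ from a base class of VC-dimension $d$. The marginals are known and labeled examples are drawn on demand. The goal is a randomized predictor whose loss on the worst mixture is, in expectation, within $\epsilon$ of the best that any predictor can achieve.

We show that the cost of this task is set by the largest number $N(\epsilon)$ of sources that one domain classifier can recognize, each with probability $\epsilon$. Our algorithm, LEVELBOOST, uses $\tilde O\big(N(c\epsilon)\,d/(\gamma^2\epsilon)+p/\epsilon^2\big)$ examples. For *every* family of atomless marginals, the first term is necessary up to logarithms and a constant rescaling of $\epsilon$, provided that $\epsilon$ and $\gamma$ are below absolute constants and $d\gtrsim\log(1/\gamma)$. So is the second, if also $d/\gamma^2\gtrsim\log(2p)/\epsilon^3$.

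The algorithm relies on unequal sample sizes, and we show that this matters. We determine the minimax rate under equal sample sizes for the uniform mixture of an even number of sources with a common atomless marginal, each realizable in a class of size $2^d$ with $d\gtrsim\log(2p)$. For $p\approx\epsilon^{-2}$, equal sizes require $\Theta(d\epsilon^{-8/3})$ examples, while $\tilde O(d\epsilon^{-2})$ suffice otherwise.

## 1 Motivation

For a single source, boosting turns a weak learner into an arbitrarily accurate one (Freund and Schapire, 1997), and its price is known: of the order of $d/(\gamma^2\epsilon)$ examples for error $\epsilon$ (Larsen and Ritzert, 2022). Cortes, Mohri, Storcheus, and Suresh (2021a) asked how boosting extends to several sources. They assume one weak learner per source, weight the base predictors by a domain classifier $\mathsf Q$, and measure the loss on the worst mixture. They stress that their scenario does not require the sources to share a labeling function. Indeed, hospitals, annotators and users often disagree.

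Their analysis provides margin bounds and convergence for smooth surrogate objectives. It does not show that the weak learners suffice to approach the optimal loss, or how much data that takes. The evident solution is to learn each source separately and then combine the results, with $\tilde O(pd/(\gamma^2\epsilon))$ examples. To our knowledge, no earlier result improves on this when the competing predictor is unrestricted. Appendix A reviews the related work. We address three questions, in a model with known marginals and randomized predictors.

First, how many of the sources must the learner pay for? In Section 2 we define the *recognition number* $N(\epsilon)$, which depends only on the marginals. It equals $p$ for disjoint sources and is at most $1/\epsilon$ for sources with a common marginal.

Second, can an algorithm pay only for that many, even though all $p$ labeling functions are unrelated and all of them influence the optimal predictor? In Section 3 we describe LEVELBOOST, which samples on demand and does so, apart from a term that does not involve $d$ or $\gamma$. With a common marginal it reaches the unrestricted optimum with $\tilde O((d/\gamma^2+p)/\epsilon^2)$ examples. In Section 4 we complement its guarantee with lower bounds for each family of atomless marginals, under the conditions on $d$, $\gamma$ and $\epsilon$ listed in the abstract. The bounds agree up to logarithms and a constant rescaling of $\epsilon$.

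Third, what is lost if every source supplies the same number $m$ of examples? In Section 5 we find the minimax rate, up to constants, for the uniform mixture, a common atomless marginal and finite realizable classes. For $m\ge d\gtrsim\log(2p)$ and even $p$, it is $\min\{d/m,\ (d/m)^{3/4}p^{-1/4}\}$.

## 2 Learning scenario

Source $k\in[p]$ consists of a marginal $\mathcal D_k$ over $\mathcal X$ and a labeling function $f_k\colon\mathcal X\to\{-1,+1\}$. We identify the marginals with their densities with respect to a common measure. The domain classifier is $\mathsf Q(k|x)=\mathcal D_k(x)/\sum_l\mathcal D_l(x)$. The letters $c,C$ denote positive absolute constants.

A predictor is a function $g\colon\mathcal X\to[-1,1]$, which outputs $+1$ with probability $(1+g(x))/2$. Its loss on source $k$, its agnostic loss (Mohri et al., 2019) and the optimal agnostic loss are
$$\mathcal L_k(g)=\tfrac12-\tfrac12\int\mathcal D_kf_kg,\qquad \mathcal L(g)=\max_{\lambda\in\Delta}\sum_k\lambda_k\mathcal L_k(g),\qquad \mathcal L^*=\inf_g\mathcal L(g).$$
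Here $\Delta$ is the simplex, and the infimum is over all measurable predictors.

Our only assumption on the labels is weak learnability. For each $k$ there is a class $\mathcal H_k$ of binary classifiers of VC-dimension at most $d$. Given any weighted sample labeled by $f_k$, a weak learner returns an element of $\mathcal H_k$ with error at most $\frac12-\gamma$. By Theorem 1 of Larsen and Ritzert (2022), there is then an absolute constant $C_0$ such that
$$C_0\big(d/\gamma^2+\log(1/\delta)\big)/\epsilon\tag{1}$$
examples from source $k$ yield a binary classifier with error at most $\epsilon$ on that source, with probability at least $1-\delta$.

The learner knows the marginals and the classes. Some knowledge of the marginals is unavoidable: when $f_1=+1$ and $f_2=-1$, the task is domain classification itself. Cortes et al. (2021a) fix the samples in advance. We instead let the learner choose the source of each labeled example adaptively, as in Blum et al. (2017).

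For given marginals, $d$ and $\gamma$, let $n^*(\epsilon)$ be the infimum of the numbers $n$ with the following property. For all classes $\mathcal H_k$, some algorithm draws at most $n$ examples in expectation and achieves $\mathbb E[\mathcal L(g)]\le\mathcal L^*+\epsilon$, for all weakly learnable $f_1,\dots,f_p$.

**Definition 1.** For $\beta\in(0,1]$, the *recognition number* $N(\beta)$ is the largest size of a set $A\subseteq[p]$ for which there are functions $b_k\ge0$ with $\sum_{k\in A}b_k\le1$ and $\int b_k\mathcal D_k\ge\beta$ for all $k\in A$.

Thus $b_k(x)$ is the probability that a domain classifier answers $k$ on input $x$, and each source in $A$ must be named correctly with probability $\beta$.

**Proposition 1.** *Let $S=\int\max_k\mathcal D_k$. Then $N(\beta)\le\min\{p,S/\beta\}$. If the sources form groups of sizes $p_i$, with one marginal per group and disjoint supports across groups, then $N(\beta)=\sum_i\min\{p_i,\lfloor1/\beta\rfloor\}$.*

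The number $S$ is the best accuracy of domain classification under the uniform mixture, divided by the chance accuracy $1/p$. For any number of unit-variance Gaussians with means in an interval of length $r$, it is at most $1+r/\sqrt{2\pi}$.

When few sources can be recognized, all but a few nearly fit under one small envelope.

**Proposition 2.** *For any $\alpha\in(0,1)$, there are a nonempty set $K\subseteq[p]$ and a function $M\ge0$ such that*
$$|K|\le3N(\alpha/4),\qquad\int M\le2\alpha|K|,\qquad\int(\mathcal D_k-M)_+\le\alpha\quad\text{for all }k\notin K.$$

Both propositions are proved in Appendix B.

## 3 Algorithm

LEVELBOOST takes an accuracy $\alpha=2^{-J}$ with integer $J\ge1$, a number $\bar N\in[1,p]$, and gates $\widehat{\mathsf Q}_k\colon\mathcal X\to[0,1]$. It sets
$$T=\Big\lceil\frac{2p\log(2p)}{\alpha^2}\Big\rceil,\qquad\rho=\frac{\bar NJ}{\alpha T},\qquad q_j=\rho2^{-j},\qquad m_0=\Big\lceil C_0\Big(\frac d{\gamma^2}+\log\frac{pJ}\alpha\Big)\Big\rceil.$$
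Note that $\bar N\le\alpha^2T$, and hence $\rho\le J\alpha\le1$.

**Description.** For $j\in[J]$, let $h_{k,j}$ be the classifier obtained by boosting on $2^jm_0$ examples from source $k$. Put $h_{k,0}=0$ and $\delta_{k,j}=h_{k,j}-h_{k,j-1}$. A classifier is trained, and its examples are drawn, only when it is first needed.

The accurate classifier $h_{k,J}=\sum_j\delta_{k,j}$ is too costly to train for each source. A cheaper one will not do, since the errors of different sources may all point the same way. The algorithm therefore uses a random function whose *mean* is $h_{k,J}$: it includes $\delta_{k,j}$ with probability $q_j$ and weight $1/q_j$. Level $j$ costs about $2^jm_0$ examples, but $\delta_{k,j}$ vanishes outside a set of mass $O(2^{-j})$. Thus all levels have the same bound on cost and on variance. This is the randomized multilevel estimator of Rhee and Glynn (2015), applied to a learning curve. Once a source has been selected $1/q_j$ times, its level $j$ is always included.

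---

**LEVELBOOST**$(\alpha,\bar N,\widehat{\mathsf Q})$

Set $g_1\leftarrow0$ and $w\leftarrow(1,\dots,1)$. For $t\leftarrow1$ to $T$:

1. Set $\lambda_t\leftarrow w/\|w\|_1$, draw $k_t\sim\lambda_t$, and set $c_t\leftarrow|\{s\le t:k_s=k_t\}|$.
2. For each $j\in[J]$, set $W_{t,j}\leftarrow1$ if $c_tq_j\ge1$. Otherwise, draw $\xi_{t,j}\sim\mathrm{Bernoulli}(q_j)$ and set $W_{t,j}\leftarrow\xi_{t,j}/q_j$.
3. Set $Z_t\leftarrow\sum_{j:W_{t,j}\ne0}W_{t,j}\,\delta_{k_t,j}$ and $\nabla_t\leftarrow\widehat{\mathsf Q}_{k_t}Z_t$.
4. Set $g_{t+1}\leftarrow\mathrm{clip}_{[-1,1]}\big(g_t+\nabla_t/(\sum_{s\le t}\nabla_s^2)^{1/2}\big)$.
5. Draw a uniform $i_t\in[p]$ and an example $(x_t,y_t)$ from source $i_t$. Multiply $w_{i_t}$ by $\exp\big(\alpha(1-y_tg_t(x_t))/2\big)$.

Return $g=\frac1T\sum_{t=1}^Tg_t$.

---

**Figure 1:** LEVELBOOST. Operations on functions are pointwise, with $0/0=0$.

**Step size.** Line 4 applies the adaptive step size of Duchi et al. (2011) separately at each input. To evaluate $g_t(x)$, one replays the recursion at $x$. Given the gates and the single-source booster, the algorithm therefore runs in polynomial time. Each weak learner sees only examples from its own source.

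**Q-function.** Put $P_k=\widehat{\mathsf Q}_k\sum_l\mathcal D_l$. We call the gates *admissible* if $\|P_k-\mathcal D_k\|_1\le\alpha$ for all $k$, and there are $K\subseteq[p]$ and $M\ge0$ with
$$|K|\le\bar N,\qquad\int M\le2\alpha\bar N,\qquad\int(P_k-M)_+\le2\alpha/J\quad\text{for all }k\notin K.\tag{2}$$
Proposition 2 supplies two admissible choices.

- *Truncated gates.* Take $K$ and $M$ from Proposition 2. Choose the gates so that $P_k=\mathcal D_k$ for $k\in K$ and $P_k=\min\{\mathcal D_k,M\}$ otherwise. Then $\bar N=|K|\le3N(\alpha/4)$ works.
- *An estimated domain classifier.* Any estimate of $\mathsf Q$ with $\|P_k-\mathcal D_k\|_1\le\alpha/J$ for all $k$ can be used unchanged. By Proposition 2 at level $\alpha/J$, it suffices that $\bar N\ge\min\{p,3N(\alpha/(4J))\}$. Nothing else about the marginals is then needed.

## 4 Theoretical analysis

Our first result is the guarantee for LEVELBOOST.

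**Theorem 1.** *Under the weak-learning assumption and with admissible gates, LEVELBOOST achieves $\mathbb E[\mathcal L(g)]\le\mathcal L^*+37\alpha$. It draws at most $3\bar NJ^2m_0/\alpha+T$ examples in expectation. Consequently, for all marginals and all $\epsilon\le\frac12$,*
$$n^*(\epsilon)\le C\left[N\Big(\frac\epsilon{300}\Big)\frac{d}{\gamma^2\epsilon}\log^2\frac1\epsilon+\frac{p\log(2p)}{\epsilon^2}\right].\tag{3}$$
*If $\lambda_t$ is held at a given $\lambda$ and line 5 is omitted, the expected excess loss on that mixture is at most $37\alpha$, and the term $T$ drops out of the sample bound.*

The proof is in Appendix C. The second result shows that no family of atomless marginals admits a substantially better algorithm.

**Theorem 2.** *Let the marginals be atomless, and let $\gamma\le\frac14$, $d\ge C\log(1/\gamma)$ and $\epsilon\le\frac1{64}$.*

1. *For every $\beta\in[64\epsilon,1]$,*
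$$n^*(\epsilon)\ge c\,\frac{N(\beta)}{\log^2(e/\beta)}\,\frac d{\gamma^2\epsilon}.$$
*This holds even if the learner is promised that $\mathcal L^*\le16\epsilon/\beta$.*
2. *If $d/\gamma^2\ge C\log(2p)/\epsilon^3$, then $n^*(\epsilon)\ge c\,p/\epsilon^2$.*

Under all the hypotheses of Theorem 2, the two results combine to give
$$\tilde\Omega\left(N(64\epsilon)\frac d{\gamma^2\epsilon}+\frac p{\epsilon^2}\right)\le n^*(\epsilon)\le\tilde O\left(N\Big(\frac\epsilon{300}\Big)\frac d{\gamma^2\epsilon}+\frac p{\epsilon^2}\right).$$
In other words, the single-source cost is paid once for each recognizable source, and each source also needs a check of size about $1/\epsilon^2$. Since $N$ can change abruptly, the match is only up to the rescaling of $\epsilon$.

Mild disagreement already has a price. With a common marginal and the promise $\mathcal L^*\le\nu$, for $16\epsilon\le\nu\le\frac14$, the first statement forces a factor $\tilde\Omega(\min\{p,\nu/\epsilon\})$ over the single-source cost.

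Theorem 2 is proved in Appendix D. The difficulty is that the marginals cannot be chosen. Unknown labels of one source matter only where the other sources nearly cancel, and only if that source is among those with the largest loss. We secure both conditions by a construction carried out point by point, after choosing a mixture in which no source is influential on too large a set.

## 5 Federated learning with equal sample sizes

In federated learning, the server may have no control over the local sample sizes, and the usual objective is the uniform mixture. We examine the simplest such case.

The sources share a known marginal, and each supplies $m$ examples. Each $f_k$ belongs to a known class $\mathcal H_k$ with $|\mathcal H_k|\le2^d$. Let $\mathcal E(p,m,d)$ be the minimax expected excess of $\frac1p\sum_k\mathcal L_k(g)$ over its unrestricted minimum, for the worst choice of classes.

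**Theorem 3.** *Let the common marginal be atomless, $p$ even, $m\ge2$ and $d\ge C\log(2p)$. With $\eta=\min\{1,d/m\}$,*
$$\mathcal E(p,m,d)=\Theta\left(\min\left\{\eta,\ \eta^{1/2}\Big(\frac d{pm}\Big)^{1/4}\right\}\right).$$

The proof is in Appendix E. For $m\le d$, the rate depends only on the total sample size. For $m\ge pd$, a majority vote of locally trained classifiers is optimal. In between, the rate is $(d/m)^{3/4}p^{-1/4}$.

For $p=\Theta(\epsilon^{-2})$, equal sizes therefore require $\Theta(d\epsilon^{-8/3})$ examples in total. By Proposition 1 and the last part of Theorem 1, LEVELBOOST needs only $O(d\epsilon^{-2}\log^2(1/\epsilon))$ for the same problem.

## 6 Conclusion

With known marginals and on-demand sampling, weak learnability of each source suffices to reach the optimal agnostic loss, however the sources disagree. In the range of Theorem 2, the recognition number determines the cost for every family of atomless marginals, up to logarithms and a rescaling of $\epsilon$. We leave open the exact logarithmic factors, the second term for small $d/\gamma^2$, and a matching upper bound when $\mathcal L^*$ is promised to be small.

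## A Previous work: more detailed discussion

**Multiple-source adaptation.** Distribution-weighted combinations were introduced by Mansour et al. (2008). Algorithms for finding them were given by Hoffman et al. (2018), Cortes et al. (2021b) and Zemer et al. (2026). The last of these also views the sources as a channel. These methods start from an accurate predictor for every source, which is the expense that Theorem 1 avoids.

**Multi-distribution learning.** Competing with a *fixed* class of VC-dimension $D$ takes $\tilde\Theta((D+p)/\epsilon^2)$ examples in the worst case (Zhang et al., 2024; Peng, 2024). In our scenario, the optimal predictor combines all $p$ labeling functions, so the dimension of a class containing it can grow linearly with $p$. Deng and Qiao (2024) allow different labeling functions, but assume that a few classifiers fit all the sources and return one classifier per source. Hanashiro et al. (2026) study noisy sources with a shared Bayes classifier.

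**Borrowed tools.** Playing two stochastic no-regret algorithms against each other follows Haghtalab et al. (2022). Lower bounds of order $p/\epsilon^2$ for specially chosen distributions appear there and in Hanashiro et al. (2026). Multilevel estimation comes from Giles (2008) and Rhee and Glynn (2015), and Levy et al. (2020) use it for gradients of robust objectives.

The number $N(\beta)$ is a one-shot code size for the channel $k\mapsto x$, with distinct codewords. Proposition 2 is in the spirit of Feinstein (1954) and Polyanskiy et al. (2010), and its proof uses reassignment as in online allocation with free disposal (Feldman et al., 2009). Lemma 3 is a variant of known constructions (Alon et al., 2021; Larsen and Ritzert, 2022). Appendix E uses Maurey's sampling argument and the soft-covering idea of Wyner (1975).

## B Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We have $\beta|A|\le\sum_{k\in A}\int b_k\mathcal D_k\le S$. Within one group, the numbers $\int b_k\mathcal D_k$ sum to at most one. Taking $b_k=\beta$ on the support of the group attains the resulting bound. ∎

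*Proof of Proposition 2.* Assume first that the marginals are atomless. Start with the function $\pi=0$ and process $k=1,\dots,p$. If the set $\{\mathcal D_k>2\pi\}$ has $\mathcal D_k$-mass less than $\alpha$, do nothing. Otherwise, choose a subset $B$ of it with mass exactly $\alpha$, add $k$ to $K$, set $\pi=\mathcal D_k$ on $B$, and make $k$ the sole owner of $B$. The first source is always added.

Put $M=2\pi$ at the end. Since $\pi$ never decreases, $\int(\mathcal D_k-M)_+\le\alpha$ for $k\notin K$.

Each addition raises $\int\pi$ by at least $\alpha/2$. If $B_k$ is the set that $k$ owns at the end, then
$$\alpha|K|/2\le\int\pi=\sum_{k\in K}\mathcal D_k(B_k),$$
and each term is at most $\alpha$. Thus $\int M\le2\alpha|K|$, and at least $|K|/3$ terms are at least $\alpha/4$. The sets $B_k$ are disjoint, so $|K|\le3N(\alpha/4)$.

For general marginals, append an independent uniform coordinate to $x$ and apply this argument. Then average $M$ and the indicators of the $B_k$ over that coordinate. Jensen's inequality preserves the bound on $\int(\mathcal D_k-M)_+$. ∎

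## C Proof of Theorem 1

**Sample size.** Fix $j$. At most $Tq_j$ sources are selected $1/q_j$ times or more. The expected number of rounds with $\xi_{t,j}=1$ is also at most $Tq_j$. Computing one $\delta_{k,j}$ takes at most $\frac32\,2^jm_0$ examples. Summing over $j$ gives $3\rho TJm_0=3\bar NJ^2m_0/\alpha$. Line 5 draws $T$ more examples.

**Conditioning.** For the analysis, imagine that all $h_{k,j}$ are trained in advance. By (1), with probability at least $1-\alpha$, each $h_{k,j}$ with $j\ge1$ has error at most $2^{-j}$. We fix classifiers with this property; the complementary event adds at most $\alpha$ to the expected loss.

Then $\int\mathcal D_k|h_{k,j}-f_k|\le2\cdot2^{-j}$ for $0\le j\le J$. Since $|\delta_{k,j}|\le2$ and $\|P_k-\mathcal D_k\|_1\le\alpha\le2^{-j}$,
$$\int P_k\le2,\qquad\int P_k|\delta_{k,j}|\le8\cdot2^{-j},\qquad\int P_k\delta_{k,j}^2\le16\cdot2^{-j}.\tag{4}$$
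Given the past and $k_t$, the $W_{t,j}$ are independent and nonnegative, with mean one and variance at most $1/q_j$. In particular, $Z_t$ has conditional mean $h_{k_t,J}$.

**Lemma 1.** *Let $R=\int\big(\sum_tP_{k_t}^2Z_t^2\big)^{1/2}$. For every predictor $g^*$,*
$$\sum_t\int P_{k_t}Z_t(g^*-g_t)\le3R.$$

*Proof.* Fix $x$ and put $V_t=\sum_{s\le t}\nabla_s^2$. Rounds with $V_t=0$ contribute nothing. Clipping does not increase the distance to $g^*$, so in the other rounds
$$\nabla_t(g^*-g_t)\le\frac{\sqrt{V_t}}2\big[(g_t-g^*)^2-(g_{t+1}-g^*)^2\big]+\frac{\nabla_t^2}{2\sqrt{V_t}}.$$
The first terms sum to at most $2\sqrt{V_T}$, because $V_t$ is nondecreasing and the squares are at most four. The second term is at most $\sqrt{V_t}-\sqrt{V_{t-1}}$. Sum over $t$, multiply by $\sum_l\mathcal D_l(x)$ and integrate. ∎

**Lemma 2.** $\mathbb E[R]\le20\alpha T$.

*Proof.* We split $P_{k_t}Z_t$ into four parts and use the triangle inequality for the Euclidean norm over $t$. Recall that $\bar NJ/\rho=\alpha T$.

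*(i) Rounds with $k_t\in K$, levels with $c_tq_j\ge1$.* These levels form an initial segment. Their sum therefore telescopes to a single $h_{k_t,j}$, which is bounded by one. If source $k$ is selected $T_k$ times, this part contributes at most
$$\sum_{k\in K}\sqrt{T_k}\int P_k\le2\sqrt{\bar NT}\le2\alpha T.$$

*(ii) Rounds with $k_t\in K$, remaining levels.* Each level $j$ of a source is randomized in fewer than $1/q_j$ rounds. Bound the Euclidean norm by the $\ell_1$-norm. By (4), the expected contribution is at most
$$\sum_{k\in K}\sum_j8\cdot2^{-j}/q_j\le8\bar NJ/\rho=8\alpha T.$$

*(iii) Rounds with $k_t\notin K$, the part $\min\{P_{k_t},M\}Z_t$.* By (4),
$$\mathbb E\int P_{k_t}Z_t^2\le2+\sum_j16\cdot2^{-j}/q_j\le18J/\rho.$$
We have $\min\{P_{k_t},M\}^2\le MP_{k_t}$. By the Cauchy–Schwarz and Jensen inequalities, the expected contribution is at most
$$\Big(\int M\Big)^{1/2}\Big(\sum_t\mathbb E\int P_{k_t}Z_t^2\Big)^{1/2}\le\big(2\alpha\bar N\cdot18JT/\rho\big)^{1/2}=6\alpha T.$$

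*(iv) Rounds with $k_t\notin K$, the part $(P_{k_t}-M)_+Z_t$.* The conditional mean of $|Z_t(x)|$ is at most $2J$. By (2) and the $\ell_1$ bound, the expected contribution is at most $4\alpha T$. ∎

**Loss on the selected mixtures.** Fix $g^*$. Both $\lambda_t$ and $g_t$ are determined before round $t$. Since $\|\mathcal D_kf_k-P_kh_{k,J}\|_1\le3\alpha$ and $|g^*-g_t|\le2$,
$$\sum_k\lambda_{t,k}\big(\mathcal L_k(g_t)-\mathcal L_k(g^*)\big)\le\tfrac12\,\mathbb E_t\int P_{k_t}Z_t(g^*-g_t)+3\alpha,$$
where $\mathbb E_t$ conditions on the past. Lemmas 1 and 2 give
$$\frac1T\,\mathbb E\sum_t\sum_k\lambda_{t,k}\big(\mathcal L_k(g_t)-\mathcal L_k(g^*)\big)\le33\alpha.\tag{5}$$
This proves the statement for a fixed $\lambda$.

**Loss on the worst mixture.** Let $\ell_{t,k}=1_{i_t=k}(1-y_tg_t(x_t))/2$. It lies in $[0,1]$ and has conditional mean $\mu_{t,k}=\mathcal L_k(g_t)/p$. Tracking $\log\|w\|_1$, with $e^{\alpha z}\le1+\alpha(1+\alpha)z$ on $[0,1]$, gives
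$$\max_k\sum_t\ell_{t,k}\le\frac{\log p}\alpha+(1+\alpha)\sum_t\sum_k\lambda_{t,k}\ell_{t,k}.$$
Next, $e^{-z}\le1-z+z^2/2$ for $z\ge0$ implies $\mathbb E_t\,e^{\alpha(\mu_{t,k}-\ell_{t,k})}\le e^{\alpha^2/(2p)}$. Hence
$$\mathbb E\max_k\sum_t(\mu_{t,k}-\ell_{t,k})\le\frac{\log p}\alpha+\frac{\alpha T}{2p}.$$
Take expectations, add the two bounds and multiply by $p/T$. Each $\mathcal L_k$ is affine and at most one, so
$$\mathbb E[\mathcal L(g)]\le\frac1T\,\mathbb E\sum_t\sum_k\lambda_{t,k}\mathcal L_k(g_t)+\frac{3\alpha}2+\frac{2p\log p}{\alpha T}\le\mathcal L(g^*)+36\alpha,$$
by (5). Removing the conditioning and taking the infimum over $g^*$ gives $\mathcal L^*+37\alpha$.

For (3), use truncated gates and the power of two $\alpha\in(\epsilon/74,\epsilon/37]$. The logarithmic part of $m_0$ contributes $O(pJ^2\log(pJ/\alpha)/\alpha)$, which is $O(T)$. ∎

## D Proof of Theorem 2

We use the following form of Lyapunov's theorem (Dvoretzky et al., 1951). For finitely many atomless finite measures, the matrices $(\mathcal D_l(B_i))_{l,i}$ of partitions $(B_1,\dots,B_r)$ of a given set form a compact convex set. In particular, any set can be split in prescribed proportions under all the $\mathcal D_l$ at once.

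### D.1 Two lemmas

**Lemma 3.** *If $\gamma\le\frac14$ and $d\ge C\log(1/\gamma)$, there are $u\ge cd/\gamma^2$ and $\mathcal V\subseteq\{-1,+1\}^u$ with $|\mathcal V|\le2^d$ such that $\max_{v\in\mathcal V}\langle v,w\rangle\ge2\gamma\|w\|_1$ for all $w\in\mathbb R^u$.*

*Proof.* Take $B$ blocks of $r=\lfloor1/(16\gamma^2)\rfloor$ coordinates, so that $u=Br$. Let $v$ be a uniform sign vector. The fourth moment of a Rademacher sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, each block $I$ therefore satisfies
$$\langle v_I,w_I\rangle\ge\|w_I\|_2/2\ge2\gamma\|w_I\|_1$$
with probability at least $3/32$.

Thus each halfspace $\{v:\langle v,w\rangle\ge2\gamma\|w\|_1\}$ has probability at least $(3/32)^B$. Halfspaces have VC-dimension at most $u+1$. By the $\epsilon$-net theorem (Haussler and Welzl, 1987), some set of $O(uB(32/3)^B)$ sign vectors meets all of these halfspaces. Take $B=\lfloor c'd\rfloor$ for a small constant $c'$. ∎

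We apply the lemma as follows. Take a set $Y\subseteq\mathcal X$, a map $i\colon Y\to[u]$ and a sign function $\phi$ on $\mathcal X$. For $\sigma\in\{-1,+1\}^u$, define
$$f^\sigma(x)=\phi(x)\,\sigma_{i(x)}\ \text{ on }Y,\qquad f^\sigma(x)=\phi(x)\ \text{ off }Y.\tag{6}$$
Under any distribution, some $v\in\mathcal V$ has $\mathbb E[f^\sigma f^v]\ge2\gamma$. Hence *every* $f^\sigma$ is weakly learnable with edge $\gamma$ from $\{f^v:v\in\mathcal V\}$, a class of VC-dimension at most $d$. The weak learner is empirical risk minimization, so it reveals nothing beyond the sample.

**Lemma 4.** *Let $N=N(\beta)$ and $\tau=\log(e/\beta)$. There is $\lambda\in\Delta$ with the following properties. Put $a_k=\lambda_k\mathcal D_k$, and let $\Gamma$ be the integral of the sum of the two largest $a_k(x)$, a missing term counting as zero.*

1. *$\Gamma\ge\beta$, and $\lambda_k\le15/N$ for all $k$.*
2. *At each $x$ the sources can be ordered by decreasing $a_k(x)$ in such a way that, for every $k$, the set where $k$ is first or second and $a_k>0$ has $\mathcal D_k$-mass at most $2\tau\Gamma$.*

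*Proof.* Let $A$ attain $N(\beta)$, and regard $\Gamma$ as a function of weights $\lambda$ supported on $A$. Then
$$1\ge\Gamma(\lambda)\ge\sum_{k\in A}\lambda_k\int b_k\mathcal D_k\ge\beta.$$
Let $\Omega$ be the set of vectors $(\mathcal D_k(V_k))_{k\in A}$, over families of sets $V_k$ that cover each point at most twice. By Lyapunov's theorem, $\Omega$ is compact and convex. Also, $\Gamma(\lambda)=\max_{\omega\in\Omega}\langle\lambda,\omega\rangle$, so $\Gamma$ is convex.

Let $\lambda$ minimize $\log\Gamma(\lambda)+\tau\log\|\lambda\|_2$, and write $\Gamma=\Gamma(\lambda)$. Comparison with uniform weights on $A$ gives $\|\lambda\|_2^2\le\beta^{-2/\tau}/N\le e^2/N$.

First-order optimality and convexity give, for all weights $\lambda'$ on $A$,
$$\Gamma(\lambda')/\Gamma+\tau\langle\lambda,\lambda'\rangle/\|\lambda\|_2^2\ge1+\tau.$$
By the minimax theorem, there is $\omega=(\mathcal D_k(V_k))_k\in\Omega$ with
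$$\omega_k/\Gamma+\tau\lambda_k/\|\lambda\|_2^2\ge1+\tau\qquad\text{for all }k\in A.\tag{7}$$
Averaging (7) with weights $\lambda$ gives $\langle\lambda,\omega\rangle\ge\Gamma$, which must be an equality. So (7) is an equality whenever $\lambda_k>0$. For those $k$, we get $\omega_k\le2\tau\Gamma$ and $\lambda_k\le2\|\lambda\|_2^2\le15/N$.

Finally, $\langle\lambda,\omega\rangle=\Gamma$ means that, at almost every $x$, the indices with $x\in V_k$ attain the sum of the two largest $a_k(x)$. Break ties in their favor. The set in the second statement is then contained in $V_k$, up to a null set. ∎

### D.2 First statement

Fix $\lambda$ and the ordering $k_1(x),k_2(x),\dots$ of Lemma 4. Put $\theta=16\epsilon/\Gamma$, so that $\theta\le16\epsilon/\beta\le\frac14$. At each $x$, define
$$a=a_{k_1},\qquad b=a_{k_2},\qquad s=\sum_{l\ne k_1}a_l,\qquad r=a_{k_3}-a_{k_4}+a_{k_5}-\cdots,$$
with missing terms equal to zero. Note that $0\le r\le b\le a$.

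**Construction.** Partition $\mathcal X$ into finitely many pieces, according to the ordering and to which of the conditions $a>0$, $s\le3a/4$ and $r\le b/2$ hold.

On each piece, use Lyapunov's theorem to assign to every point a type, an index $i(x)\in[u]$ and two signs $e_1(x),e_2(x)$. Under each $\mathcal D_l$ conditioned on the piece, these four quantities are independent and the last three are uniform. The types have the following proportions.

- If $a>0$ and $s\le3a/4$, a fraction $4\theta$ has type I.
- If $a>0$ and $s>3a/4$, a fraction $2\theta$ has type II and a fraction $\theta$ has type III.
- All other points have type 0.

Let $\sigma_{k,i}$, for $k\in[p]$ and $i\in[u]$, be independent uniform signs. Put $z_1=e_1\sigma_{k_1,i}$ and $z_2=e_2\sigma_{k_2,i}$. The labels and a reference predictor $g^*$ are defined by this table.

| Type | Label of $k_1$ | Label of $k_2$ | Labels of $k_3,k_4,\dots$ | $g^*$ |
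|---|---|---|---|---|
| 0 | $+1$ | $+1$ | all $+1$ | $1$ |
| I | $z_1$ | $+1$ | all $+1$ | $(1+z_1)/2$ |
| II | $z_1$ | $z_2$ if $r\le b/2$, else $-1$ | $+1,-1,+1,\dots$ | $z_1$ |
| III | $-1$ | $+1$ | all $+1$ | $1$ |

Each $f_k$ has the form (6) and depends only on $\sigma_k$, so the weak-learning assumption holds. Let $Y_k$ be the set on which $f_k$ involves $\sigma_k$. On this set, $k$ is first or second and $a_k>0$. By Lemma 4,
$$\mathcal D_k(Y_k)\le4\theta\cdot2\tau\Gamma=128\tau\epsilon=:y,$$
and each of the $u$ cells of $Y_k$ has $\mathcal D_k$-mass at most $y/u$.

**The reference predictor.** Fix $\sigma$. Given the piece and the type, $z_1$ and $z_2$ are independent and uniform under every $\mathcal D_l$. The conditional loss of $g^*$ is therefore:

- $0$ for all sources on type 0;
- $\frac14$ for all sources on type I;
- $0$ for $k_1$ and $\frac12$ for the others on type II;
- $1$ for $k_1$ and $0$ for the others on type III.

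Hence every source has conditional loss exactly $\theta$ on each piece with $a>0$, and zero on the other pieces. So $\mathcal L^*\le\theta\le16\epsilon/\beta$ for every $\sigma$.

**The known labels.** Let $F(x)$ be the sum of $a_l(x)f_l(x)$ over the sources whose label at $x$ does not involve $\sigma$. Then $|F|$ equals $a+s$ on type 0 and $s$ on type I. It is at most $b/2\le a/2$ on type II. On type III it equals $|s-a|$, which is at most $s-a/2$ because $s>3a/4$.

On a piece, $a$ and $s$ are fixed linear combinations of the densities, so their integrals split according to the type proportions. The two kinds of pieces with $a>0$ give, respectively,
$$(1-4\theta)(a+s)+4\theta s\le(1-2\theta)(a+s)-\theta a/2,$$
$$(1-3\theta)(a+s)+\theta a+\theta(s-a/2)=(1-2\theta)(a+s)-\theta a/2.$$
Since $\int(a+s)=1$ and $\int a\ge\Gamma/2$,
$$\int|F|\le1-2\theta-\theta\Gamma/4=1-2\theta-4\epsilon.\tag{8}$$

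**The learner.** Suppose that the learner draws at most $n$ examples in expectation. A draw from source $k$ reveals one sign $\sigma_{k,i}$ if it falls in $Y_k$, and none otherwise. So the expected number of revealed signs is at most $ny$.

Given the transcript, the unrevealed signs are uniform. Their cells contribute zero to the conditional mean of $\int g\sum_la_lf_l$. Each revealed sign contributes at most $(15/N)(y/u)$. With (8),
$$\mathbb E[\mathcal L(g)]\ge\tfrac12-\tfrac12\,\mathbb E\int g\sum_la_lf_l\ge\theta+2\epsilon-\frac{15ny^2}{2Nu}.$$
The guarantee $\mathbb E[\mathcal L(g)]\le\theta+\epsilon$ therefore forces $n\ge2\epsilon Nu/(15y^2)\ge cNd/(\gamma^2\epsilon\tau^2)$. ∎

### D.3 Second statement

By Lemma 3, we may assume $u\ge2\log(2p)/\epsilon^3$. Split $\mathcal X$ into $u$ cells of mass $1/u$ under every marginal, and let $f_k=\sigma_{k,i}$ on cell $i$. Put $\kappa=26\epsilon\le\frac12$ and $n_0=\lfloor1/(12\kappa^2)\rfloor$.

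Under the prior $\Pi_0$, all signs are independent with mean $\frac12$. The prior $\Pi_l$ is the same, except that the signs of source $l$ have mean $\frac12-\kappa$.

Work under $\Pi_l$, and let $g^*=1-\kappa+\kappa f_l$. The correlation $\int\mathcal D_kf_kg^*$ is an average of $u$ independent variables in $[-1,1]$. Its mean is $\frac12-\frac\kappa4-\frac{\kappa^2}2$ for $k\ne l$ and $\frac12-\frac\kappa2+\kappa^2$ for $k=l$. Both are at least $\frac12-\frac\kappa2$.

Let $\zeta\ge0$ be the largest shortfall of these $p$ correlations below $\frac12-\frac\kappa2$. The sub-Gaussian maximal inequality gives $\mathbb E\zeta\le\sqrt{2\log(2p)/u}\le\epsilon$. The learner's excess loss $X=\mathcal L(g)-\mathcal L^*$ is nonnegative and satisfies
$$2X\ge\tfrac12-\tfrac\kappa2-\zeta-\int\mathcal D_lf_lg.$$

Let $E$ be the event that at most $n_0$ examples are drawn from source $l$. On $E$, the mean of $\int\mathcal D_lf_lg$ given the transcript is at most $\frac12-\kappa+n_0/u\le\frac12-\kappa+\epsilon$. Thus
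$$2\epsilon\ge\mathbb E[2X1_E]\ge12\epsilon\,\Pi_l(E)-\epsilon,$$
so $\Pi_l(E)\le\frac14$.

Now stop the learner when it requests example number $n_0+1$ from source $l$. The stopped transcript determines $E$ and reveals at most $n_0$ signs of that source. The relative entropy of its law under $\Pi_l$ with respect to $\Pi_0$ is at most $\frac43n_0\kappa^2\le\frac19$. By Pinsker's inequality, $\Pi_0(E)\le\frac12$.

Under $\Pi_0$, each source is therefore sampled at least $(n_0+1)/2\ge1/(24\kappa^2)$ times in expectation. Summing over $l$ completes the proof. ∎

## E Proof of Theorem 3

All integrals and norms refer to the common marginal. With $F=\frac1p\sum_kf_k$, the loss of $g$ is $\frac12-\frac12\int Fg$. For any function $F'$, the classifier $\operatorname{sign}(F')$ has excess loss at most $\|F-F'\|_1$.

### E.1 Upper bound

Let $h_k\in\mathcal H_k$ be consistent with the first $\lfloor m/2\rfloor$ examples of source $k$. Put
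$$\widehat F=\frac1p\sum_kh_k,\qquad r_k=\frac{f_k-h_k}2,\qquad\bar r=\frac1p\sum_kr_k,\qquad\hat\eta=\frac1p\sum_k\|r_k\|_1.$$
Then $F=\widehat F+2\bar r$. The standard bound for finite classes gives $\mathbb E\hat\eta=O(\eta)$, so $\operatorname{sign}(\widehat F)$ has expected excess $O(\eta)$. This settles the case $z:=d/(pm)>\eta^2$.

Otherwise, let $s=\lceil z^{-1/2}\rceil$ and condition on the $h_k$. Let $\mathcal N$ be the set of averages of $s$ functions of the form $(h-h_k)/2$, with $k\in[p]$ and $h\in\mathcal H_k$. Then $\log|\mathcal N|=O(ds)$.

The average of $s$ independently chosen $r_k$ has mean squared $L_2$-distance at most $\hat\eta/s$ from $\bar r$. Hence some candidate $\operatorname{sign}(\widehat F+2r)$, with $r\in\mathcal N$, has excess at most $2\sqrt{\hat\eta/s}$.

For each candidate $g$, the term $\int\widehat Fg$ is known. Estimate $\int\bar rg$ by averaging $r_k(x)g(x)$ over the $n=p\lceil m/2\rceil$ unused examples, where $k$ is the source of the example. These terms are independent and bounded by one, with total variance at most $n\hat\eta$. By Bernstein's inequality, the expected largest estimation error is $O(\sqrt{\hat\eta sz}+sz)$.

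Return the candidate with the best estimate. By Jensen's inequality and $z\le\eta^2$, its expected excess is
$$O\big(\sqrt{\eta/s}+\sqrt{\eta sz}+sz\big)=O(\eta^{1/2}z^{1/4}).$$

### E.2 Lower bound

Set
$$B=\Big\lceil\frac{100m}d\Big\rceil,\qquad b=\frac1{10}\min\Big\{1,\Big(\frac{B^2d}{pm}\Big)^{1/4}\Big\},\qquad u=\Big\lfloor\frac d{10b^2}\Big\rfloor.$$
Then $1/B\ge\eta/101$, $b\ge p^{-1/4}/10$ and $u\ge d/(20b^2)$.

**Construction.** Split $\mathcal X$ into $B$ regions of equal mass, and each region into $u$ equal cells. Give each cell $i$ an independent uniform sign $\sigma_i$. Pair up the sources and assign the pairs to regions as evenly as possible, so that each region has at most $2+p/B$ sources.

Outside their region, the two sources of a pair have the constant labels $+1$ and $-1$, which cancel in $F$. Inside it, source $k$ labels the cells by a vector $v_k$. Given $\sigma$, all the entries of these vectors are independent, with mean $b\sigma_i$ on cell $i$.

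The class $\mathcal H_k$ is given by a list of $2^d$ vectors. The list contains $v_k$ at a uniformly random position, and its other entries are independent and uniform.

With $x$ drawn from the region of source $k$, we have
$$\mathbb E\int Fg=\frac1{Bp}\sum_k\mathbb E[f_k(x)g(x)].$$
The predictor $\sigma$ achieves $b/B$. We show that every learner has $\mathbb E[f_k(x)g(x)]\le b/2$ for each $k$.

**Without the lists.** Suppose first that the learner does not see the lists. Source $k$ has sampled the cell $i$ of $x$ with probability at most $m/(Bu)\le b^2/5$. If it has not, the conditional mean of $f_k(x)$ is $b\,\mathbb E[\sigma_i\mid\text{data}]$.

If $n_i$ sources of the region have sampled cell $i$, Pinsker's inequality bounds the mean of $|\mathbb E[\sigma_i\mid\text{data}]|$ by $b\sqrt{2n_i}$. Since $\mathbb En_i\le(2+p/B)m/(Bu)$,
$$\mathbb E[f_k(x)g(x)]\le\frac{b^2}5+b^3\sqrt{40\Big(\frac1{50}+\frac{pm}{B^2d}\Big)}\le\frac b{10}.$$

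**With the lists.** Let $O$ consist of $\sigma$, all the samples, the point $x$ and the label $f_k(x)$. Let $t_l$ be the number of entries of $v_l$ that $O$ reveals. It is at most one plus a binomial variable of mean at most $d/100$. By Chernoff's bound, $t_l\le d/10$ except with probability $2^{1-d/10}$.

Given $O$, the vectors $v_l$ are independent. The density $w_l$ of $v_l$ with respect to the uniform distribution satisfies $\mathbb E_{\rm unif}[w_l^2]\le2^{t_l}(1+b^2)^u$. When $t_l\le d/10$, the $\chi^2$-divergence of list $l$ from a list of independent uniform vectors is therefore
$$2^{-d}\big(\mathbb E_{\rm unif}[w_l^2]-1\big)\le2^{-d}(2e)^{d/10}\le2^{-d/2}.$$

It follows that the joint law of $O$ and the lists is within total variation $p(2^{1-d/10}+2^{-d/4})$ of a law under which the lists are independent of $O$. For $d\ge C\log(2p)$, this distance is at most $b/5$. Under the latter law the lists are only internal randomness, so the previous bound applies. Hence $\mathbb E[f_k(x)g(x)]\le b/10+2b/5=b/2$.

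The expected excess loss is thus at least $b/(4B)$, which is at least $c\min\{\eta,\eta^{1/2}(d/(pm))^{1/4}\}$. The learner was allowed to depend on the lists, so some fixed choice of classes forces this bound. ∎
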